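\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{hyperref}

\newcommand{\BB}{\mathcal{B}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Mon}{\mathcal{M}}
\newcommand{\GMon}{\widehat{\mathcal{M}}}
\newcommand{\yes}{\mathsf{yes}}
\newcommand{\no}{\mathsf{no}}
\newcommand{\unk}{\mathsf{?}}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\psem}[1]{\langle\!\langle #1 \rangle\!\rangle}
\newcommand{\Next}{{\circ}}
\newcommand{\until}{\mathrel{\mathcal{U}}}
\newcommand{\release}{\mathrel{\mathcal{R}}}

\begin{document}

\title{Take It Easy: Safety Completions of LTL Formulas via Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Safety Completions of LTL Formulas via Residuals}
\institute{}
\maketitle

\begin{abstract}
A monitor cannot always reach a verdict, but it can recognise when to stop trying. Ciccone, Dagnino and Ferrando build such monitors from safety completions. They prove that the safety completion of every Linear Temporal Logic (LTL) formula, over infinite traces, is definable in the Linear Time $\nu$-calculus. Their proof goes through B\"uchi automata and an operational semantics of terms. In this paper, we give a short, self-contained proof that needs neither: a formula has finitely many residuals, we write one equation for each, and we solve the equations by substitution. We also give a direct proof of their semantic theorem that, over a directed observation structure, every observation has a refinement where the monitor accepts, rejects or rightly gives up.
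\keywords{Monitorability \and Safety properties \and Residuals}
\end{abstract}

\section{Introduction}
\label{sec:intro}

In Runtime Verification (RV), a \emph{monitor} watches a system and tries to decide, from a finite observation, whether a given property holds~\cite{BLS11}. Some observations make this task hopeless, because no way of continuing them settles the question. Properties admitting such observations are called \emph{non-monitorable}~\cite{PZ06}.

Ciccone, Dagnino and Ferrando~\cite{CDF22} show that these properties are still of use. They monitor the \emph{safety completions} of a property and of its complement, and combine the two answers into a \emph{generalised monitor}, which gives up exactly in the hopeless cases. Their development culminates in an expressiveness theorem~\cite[Theorem~4]{CDF22}: the safety completion of any LTL formula is the semantics of a term of the Linear Time $\nu$-calculus (LT$\nu$), a language with greatest fixpoints only. Hence two terms describe the generalised monitor of a formula.

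This theorem accounts for most of the technical work in~\cite{CDF22}. The formula is translated into a B\"uchi automaton, which is assumed to be pruned and is then encoded as a term. The encoding is verified through an auxiliary judgement with weakening and substitution lemmas, a transition system shown to agree with satisfaction, and a proof that all terms denote safety properties. Textbook tools can shorten the verification, but they leave in place the translation into automata, the pruning and a compactness argument (see Section~\ref{sec:related}).

In this paper, we prove the theorem without these steps. The \emph{residual} of a property after a finite trace is the set of continuations that satisfy the property. A trace belongs to the safety completion exactly when none of its prefixes has an empty residual. An LTL formula has finitely many residuals, so the instruction ``read an event, move to the residual, fail if it is empty'' is a finite system of equations. Eliminating its variables gives the term.

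The saving comes from the fact that \emph{the proof never has to find out which residuals are empty}. Acceptance conditions and pruning serve to answer that question. Without it, the only facts we need about the temporal operators are their one-step expansion laws. The ingredients are classical, and our contribution is the proof assembled from them. It holds for any non-empty set of events and relies on no external theorem. We claim no improvement in the size of terms.

The description of completions used in this proof also gives, in a few lines, the semantic results on generalised monitors over directed observation structures~\cite[Theorems~1 and~2, Proposition~7]{CDF22}. We include these as well.

\paragraph{Outline}
Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:completions} treats completions and generalised monitors in the abstract. Section~\ref{sec:linear} presents the expressiveness theorem and the construction behind it. Section~\ref{sec:related} compares with earlier work and Section~\ref{sec:conclusions} closes the paper. The complete proofs are in Appendix~\ref{sec:appendix}.

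\section{Preliminaries on observations and monitors}
\label{sec:prelim}

We use the setting of~\cite{CDF22}, which is based on~\cite{SSSB19}. Let $\BB$ be a set of \emph{behaviours}. Its subsets are called \emph{properties}.

\begin{definition}[Observation structure]
An \emph{observation structure} is a preorder $\langle\Obs,\sqsubseteq\rangle$ with a non-empty set $\BB(o)\subseteq\BB$ for each $o\in\Obs$, such that $o\sqsubseteq o'$ implies $\BB(o')\subseteq\BB(o)$. When $o\sqsubseteq o'$, we say that $o'$ \emph{refines} $o$. The structure is \emph{directed} if, whenever $\alpha\in\BB(o_1)\cap\BB(o_2)$, some $o'$ refines both $o_1$ and $o_2$ and has $\alpha\in\BB(o')$.
\end{definition}

\begin{example}[Linear time]
\label{ex:linear}
Let $\Ev$ be a non-empty set of \emph{events}. Take $\BB=\Ev^\omega$, take $\Obs=\Ev^\star$ with the prefix order, and set $\BB(u)=u\Ev^\omega$. Two prefixes of one trace are comparable, so this structure is directed.
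\end{example}

The \emph{abstract monitor} of a property $P$ is the function
\[
\Mon_P(o)=\begin{cases}
\yes & \text{if } \BB(o)\subseteq P,\\
\no & \text{if } \BB(o)\cap P=\emptyset,\\
\unk & \text{otherwise.}
\end{cases}
\]
Complementing $P$ exchanges $\yes$ and $\no$.

\begin{definition}[Safety and completions]
A property $P$ is a \emph{safety property} if every $\alpha\notin P$ lies in some $\BB(o)$ disjoint from $P$. The complements of safety properties are the \emph{cosafety properties}. The \emph{safety completion} $\Gamma(P)$ is the least safety property containing $P$. The \emph{cosafety completion} $\Delta(P)=\BB\setminus\Gamma(\BB\setminus P)$ is the greatest cosafety property contained in $P$.
\end{definition}

\section{Generalised monitors via reachable verdicts}
\label{sec:completions}

The safety completion always exists: it is what remains after deleting every behaviour that some observation refutes.

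\begin{lemma}
\label{lem:completion}
In any observation structure and for any property $P$,
\[
\Gamma(P)=\BB\setminus\bigcup\{\BB(o)\mid \BB(o)\cap P=\emptyset\}.
\]
\end{lemma}

Consequently, monitoring $\Gamma(P)$ tells us whether $P$ has been refuted, and whether it still can be.

\begin{lemma}
\label{lem:verdicts}
In a directed observation structure, for any property $P$ and $o\in\Obs$:
\begin{enumerate}
\item $\Mon_{\Gamma(P)}(o)=\no$ iff $\Mon_P(o)=\no$;
\item $\Mon_{\Gamma(P)}(o)=\yes$ iff $\Mon_P(o')\neq\no$ for every refinement $o'$ of $o$.
\end{enumerate}
The same holds with $\Delta$ in place of $\Gamma$ and with $\yes$ and $\no$ exchanged.
\end{lemma}

Since $\Delta(P)\subseteq\Gamma(P)$, only six pairs of verdicts can occur for the two completions. The \emph{generalised monitor} $\GMon_P$ of~\cite{CDF22} names them as follows, where $\chi$ stands for giving up.
\[
\renewcommand{\arraystretch}{1.25}
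\setlength{\arraycolsep}{7pt}
\begin{array}{c|cccccc}
\Mon_{\Gamma(P)}(o) & \yes & \no & \yes & \yes & \unk & \unk\\
\Mon_{\Delta(P)}(o) & \yes & \no & \no & \unk & \no & \unk\\
\hline
\GMon_P(o) & \yes & \no & \chi & \unk_{\yes} & \unk_{\no} & \unk
\end{array}
\]

\begin{theorem}[Partial monitoring~\cite{CDF22}]
\label{thm:partial}
In a directed observation structure, for any property $P$ and $o\in\Obs$:
\begin{enumerate}
\item for $v\in\{\yes,\no\}$, we have $\GMon_P(o)=v$ iff $\Mon_P(o)=v$;
\item $\GMon_P(o)=\chi$ iff $\Mon_P(o')=\unk$ for every refinement $o'$ of $o$;
\item some refinement $o'$ of $o$ has $\GMon_P(o')\in\{\yes,\no,\chi\}$.
\end{enumerate}
\end{theorem}

\section{Safety Completions of Linear Time Properties}
\label{sec:linear}

From now on we work in the structure of Example~\ref{ex:linear}, where $\Ev$ may be infinite. Each atomic proposition $p$ is interpreted as a set of events $\psem{p}\subseteq\Ev$. We write $w_n$ for the event of $w$ at position $n\geq0$, $w_{<n}$ for the prefix before it, and $w_{\geq n}$ for the suffix starting with it.

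The \emph{residual} of $P\subseteq\Ev^\omega$ after $u\in\Ev^\star$ is $u^{-1}P=\{w\mid uw\in P\}$. Note that $(ue)^{-1}P=e^{-1}(u^{-1}P)$. As $\BB(u)$ meets $P$ iff $u^{-1}P\neq\emptyset$, Lemma~\ref{lem:completion} reads
\begin{equation}
\label{eq:completion}
\Gamma(P)=\{w\mid (w_{<n})^{-1}P\neq\emptyset\text{ for all }n\geq 0\}.
\end{equation}

\subsection{Residuals in Linear Temporal Logic}
\label{sec:ltl}

LTL formulas are built from $\top$, $\bot$ and the literals $p$, $p^\bot$ by $\land$, $\lor$, next ($\Next$), until ($\until$) and release ($\release$). Negation may be allowed as well. The semantics is the usual one, and $\sem{\phi}=\{w\in\Ev^\omega\mid w\models\phi\}$. In particular, $w\models p$ iff $w_0\in\psem p$, the literal $p^\bot$ is the negation of $p$, and the temporal operators obey the \emph{expansion laws}
\[
\begin{array}{lcl}
ew\models\Next\psi &\iff& w\models\psi,\\
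ew\models\psi_1\until\psi_2 &\iff& ew\models\psi_2\ \text{ or }\ (ew\models\psi_1\text{ and }w\models\psi_1\until\psi_2),\\
ew\models\psi_1\release\psi_2 &\iff& ew\models\psi_2\ \text{ and }\ (ew\models\psi_1\text{ or }w\models\psi_1\release\psi_2).
\end{array}
\]

Fix a formula $\phi$. Write $e\sim e'$ if the two events agree on all atomic propositions occurring in $\phi$. Write $w\equiv w'$ if the two traces satisfy the same subformulas of $\phi$. Both equivalences have finitely many classes. Hence the family
\[
\FF=\{P\subseteq\Ev^\omega\mid P\text{ is a union of $\equiv$-classes}\}
\]
is finite. It contains $\sem\phi$, its complement and $\emptyset$, and it is closed under residuals.

\begin{lemma}
\label{lem:residuals}
If $P\in\FF$ and $e\sim e'$, then $e^{-1}P=e'^{-1}P\in\FF$.
\end{lemma}

\subsection{From Residuals to the Linear Time $\nu$-calculus}
\label{sec:nu}

Figure~\ref{fig:nu} recalls LT$\nu$ from~\cite{CDF22}. Its rules are read coinductively: a judgement holds if it has a finite or infinite derivation. For a closed term $t$, we set $\sem t=\{w\in\Ev^\omega\mid w\models t\}$.

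\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.95\textwidth}
\begin{gather*}
t,s ::= \top\mid\bot\mid p\mid p^\bot\mid t\land s\mid t\lor s\mid\Next t\mid X\mid\nu X.t
\\[1.5ex]
\frac{}{w\models\top}\qquad
\frac{w_0\in\psem p}{w\models p}\qquad
\frac{w_0\notin\psem p}{w\models p^\bot}\qquad
\frac{w_{\geq1}\models t}{w\models\Next t}
\\[1.5ex]
\frac{w\models t}{w\models t\lor s}\qquad
\frac{w\models s}{w\models t\lor s}\qquad
\frac{w\models t\quad w\models s}{w\models t\land s}\qquad
\frac{w\models t\{\nu X.t/X\}}{w\models\nu X.t}
\end{gather*}
\end{minipage}}
\caption{Terms and satisfaction rules of LT$\nu$.}
\label{fig:nu}
\end{figure}

Terms are taken up to renaming of bound variables, and substitution avoids capture. A term is \emph{contractive} if every occurrence of a variable lies below a $\Next$ which, for a bound occurrence, is inside the binder. Binding a variable and substituting contractive terms both preserve contractivity. We say that $\nu X.t$ \emph{unfolds to} $t\{\nu X.t/X\}$.

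Finite systems of equations can be solved inside the calculus, in the manner of Beki\'c~\cite{Bekic84} and Milner~\cite{Milner84}. We need only a syntactic form of this fact.

\begin{lemma}
\label{lem:solve}
Let $b_1,\dots,b_n$ be contractive terms whose free variables are among the distinct variables $X_1,\dots,X_n$. There are closed contractive terms $t_1,\dots,t_n$ such that each $t_i$ unfolds to $b_i\{t_1/X_1,\dots,t_n/X_n\}$.
\end{lemma}

Choose a finite set $D$ of events, one from each $\sim$-class. For $d\in D$, let the \emph{guard} $g_d$ be the conjunction of $\top$ and of all literals true of $d$ over the atomic propositions of $\phi$. Then $w\models g_d$ iff $w_0\sim d$, and in that case the derivation is finite. Take a variable $X_P$ for each $P\in\FF$, and set
\[
b_\emptyset=\bot,\qquad\qquad
b_P=\bigvee_{d\in D}\bigl(g_d\land\Next X_{d^{-1}P}\bigr)\quad\text{for }P\neq\emptyset.
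\]
These terms are contractive, and they are well defined by Lemma~\ref{lem:residuals}. Lemma~\ref{lem:solve} gives closed contractive terms $t_P$, for $P\in\FF$, such that
\begin{equation}
\label{eq:unfold}
t_P\ \text{ unfolds to }\
\begin{cases}
\bot & \text{if }P=\emptyset,\\
\bigvee_{d\in D}\bigl(g_d\land\Next t_{d^{-1}P}\bigr) & \text{otherwise.}
\end{cases}
\end{equation}

\begin{theorem}[Expressiveness~\cite{CDF22}]
\label{thm:main}
Let $\phi$ be an LTL formula, interpreted on infinite traces over any non-empty set of events. Then $\sem{t_P}=\Gamma(P)$ for every $P\in\FF$. In particular, $\Gamma(\sem\phi)$ is the semantics of a closed contractive LT$\nu$ term.
\end{theorem}

The proof compares~\eqref{eq:unfold} with~\eqref{eq:completion}. A derivation of $w\models t_P$ has no choice but to follow the residuals of $P$ along $w$, and it can go on forever exactly when none of them is empty. Taking for $P$ both $\sem\phi$ and its complement, we obtain terms for $\Gamma(\sem\phi)$ and $\Ev^\omega\setminus\Delta(\sem\phi)$. These two sets determine $\GMon_{\sem\phi}$.

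\begin{example}
Let $\Ev=\{a,b,c,d\}$, with each event also serving as an atomic proposition, and take the formula $\phi=(a\land\Diamond b)\lor(c\land\square\Diamond d)$ of~\cite{CDF22}. Its residuals after $b$ and after $d$ are empty. Those after $a$ and after $c$ are $\sem{\Diamond b}$ and $\sem{\square\Diamond d}$, which have no empty residual. So $t_{\sem\phi}$ is equivalent to $a\lor c$. The complement has an empty residual exactly after the finite traces that start with $a$ and contain $b$. So its term is equivalent to $a^\bot\lor\nu X.(b^\bot\land\Next X)$.
\end{example}

\begin{remark}[B\"uchi automata]
The encoding of~\cite{CDF22} applies to pruned B\"uchi automata whose letters are subsets of a finite set of atomic propositions. Our argument covers these too, pruned or not. Let $\sim$ be equality, and let $\FF$ consist of the languages $L(S)$ accepted from sets $S$ of states. Then Lemma~\ref{lem:residuals} holds because $e^{-1}L(S)=L(\delta(S,e))$, where $\delta$ is the transition function. The rest is unchanged.
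\end{remark}

\begin{remark}[Effectiveness and size]
A satisfiability test for LTL over $\Ev$ makes the construction effective. It lists the classes of $\sim$ and $\equiv$, and the expansion laws compute the class of $ew$ from those of $e$ and $w$. For a formula with $k$ subformulas we use up to $2^{2^k}$ equations, whereas a B\"uchi automaton needs only $2^{O(k)}$ states. The encoding of~\cite{CDF22} may therefore give smaller terms.
\end{remark}

\section{Related Work}
\label{sec:related}

Theorems~\ref{thm:partial} and~\ref{thm:main} are due to Ciccone, Dagnino and Ferrando~\cite{CDF22}, and Lemma~\ref{lem:completion} is their description of the completion by unrefutable behaviours. It is also the usual formula for a topological closure. Monitorability is studied from that angle by Diekert and Leucker~\cite{DL14} and by Camerlo and Dagnino~\cite{CD26}. For infinite words, Chen et al.~\cite{CCHW20} classify prefixes into six kinds according to the verdicts they can still reach. Lemma~\ref{lem:verdicts} is the same idea for directed observation structures.

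The shortest other route to Theorem~\ref{thm:main} that we know has three steps. First, one translates the formula into a B\"uchi automaton~\cite{VW94}. Second, one deletes the states with empty language and makes the others accepting; by K\"onig's lemma, the result recognises the completion~\cite{AS87}. Third, one reads the automaton as a system of equations and solves it. Our proof keeps only the third step. The translation and its correctness proof are replaced by Lemma~\ref{lem:residuals}. Pruning and K\"onig's lemma disappear, since a trace has just one sequence of residuals.

Other routes use stronger results. LTL is closed under safety completion~\cite{MDB14}, and the safety properties definable in LTL are definable without until in negation normal form~\cite{CMP92}, hence by greatest fixpoints. In branching time, Aceto et al.~\cite{AAFIL21} express the strongest monitorable consequence of a formula of Hennessy--Milner logic with recursion within that logic. Both approaches prove more than is needed here, with correspondingly more work.

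Our tools are old. The fact that an $\omega$-language with finitely many residuals has a regular closure belongs to the theory of finite-state $\omega$-languages of Trakhtenbrot and Staiger, see~\cite{Staiger83}. Sen, Ro\c{s}u and Agha~\cite{SRA03} build optimal LTL monitors from derivatives of formulas, which represent residuals syntactically, and their monitors already detect when no verdict is possible. These two works are the closest to our argument. The observation behind Lemma~\ref{lem:residuals} is the one underlying LTL tableaux, and Lemma~\ref{lem:solve} is the elimination of~\cite{Bekic84,Milner84}. We are not aware of an earlier proof of Theorem~\ref{thm:main} that combines them in this way.

\section{Conclusions and Future Work}
\label{sec:conclusions}

We have shown that safety completions of LTL formulas are definable in LT$\nu$ using only the expansion laws and the elimination of variables. Over directed observation structures, the description of completions that starts the proof also yields the guarantees of generalised monitors. It remains to be seen whether residuals give an equally short argument in branching time, where an observation may involve several paths.

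\begin{thebibliography}{99}

\bibitem{AAFIL21}
Aceto, L., Achilleos, A., Francalanza, A., Ing\'olfsd\'ottir, A., Lehtinen, K.: The best a monitor can do. In: CSL 2021. LIPIcs, vol.~183, article~7 (2021)

\bibitem{AS87}
Alpern, B., Schneider, F.B.: Recognizing safety and liveness. Distributed Comput. \textbf{2}(3), 117--126 (1987)

\bibitem{BLS11}
Bauer, A., Leucker, M., Schallhart, C.: Runtime verification for LTL and TLTL. ACM Trans. Softw. Eng. Methodol. \textbf{20}(4), article~14 (2011)

\bibitem{Bekic84}
Beki\'c, H.: Definable operations in general algebras, and the theory of automata and flowcharts. In: Programming Languages and Their Definition. LNCS, vol.~177. Springer (1984)

\bibitem{CD26}
Camerlo, R., Dagnino, F.: The complexity of being monitorable. arXiv:2601.04256 (2026)

\bibitem{CMP92}
Chang, E., Manna, Z., Pnueli, A.: Characterization of temporal property classes. In: ICALP 1992. LNCS, vol.~623. Springer (1992)

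\bibitem{CCHW20}
Chen, Z., Chen, Y., Hierons, R.M., Wu, Y.: Four-valued monitorability of $\omega$-regular languages. arXiv:2002.06737 (2020)

\bibitem{CDF22}
Ciccone, L., Dagnino, F., Ferrando, A.: Ain't no stoppin' us monitoring now. arXiv:2211.11544 (2022)

\bibitem{DL14}
Diekert, V., Leucker, M.: Topology, monitorable properties and runtime verification. Theor. Comput. Sci. \textbf{537}, 29--41 (2014)

\bibitem{MDB14}
Mareti\'c, G.P., Dashti, M.T., Basin, D.: LTL is closed under topological closure. Inf. Process. Lett. \textbf{114}(8), 408--413 (2014)

\bibitem{Milner84}
Milner, R.: A complete inference system for a class of regular behaviours. J. Comput. Syst. Sci. \textbf{28}(3), 439--466 (1984)

\bibitem{PZ06}
Pnueli, A., Zaks, A.: PSL model checking and run-time verification via testers. In: FM 2006. LNCS, vol.~4085. Springer (2006)

\bibitem{SRA03}
Sen, K., Ro\c{s}u, G., Agha, G.: Generating optimal linear temporal logic monitors by coinduction. In: ASIAN 2003. LNCS, vol.~2896, pp. 260--275. Springer (2003)

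\bibitem{Staiger83}
Staiger, L.: Finite-state $\omega$-languages. J. Comput. Syst. Sci. \textbf{27}(3), 434--448 (1983)

\bibitem{SSSB19}
Stucki, S., S\'anchez, C., Schneider, G., Bonakdarpour, B.: Gray-box monitoring of hyperproperties. In: FM 2019. LNCS, vol.~11800. Springer (2019)

\bibitem{VW94}
Vardi, M.Y., Wolper, P.: Reasoning about infinite computations. Inf. Comput. \textbf{115}(1), 1--37 (1994)

\end{thebibliography}

\appendix
\section{Appendix}
\label{sec:appendix}

Theorem~\ref{thm:partial} rests on Lemmas~\ref{lem:completion} and~\ref{lem:verdicts}. Theorem~\ref{thm:main} rests on Lemmas~\ref{lem:completion}, \ref{lem:residuals} and~\ref{lem:solve}.

\subsection{Supplement to Section~\ref{sec:completions}}

\begin{proof}[of Lemma~\ref{lem:completion}]
Call $R$ the right-hand side. Clearly $P\subseteq R$. Every $\alpha\notin R$ lies in one of the deleted sets $\BB(o)$, which is disjoint from $R$, so $R$ is a safety property. Let $Q\supseteq P$ be a safety property and let $\alpha\notin Q$. Then $\alpha$ lies in some $\BB(o)$ disjoint from $Q$, hence from $P$, so $\alpha\notin R$. Thus $R\subseteq Q$. \qed
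\end{proof}

\begin{proof}[of Lemma~\ref{lem:verdicts}]
(1) If $\BB(o)$ is disjoint from $P$, it is disjoint from $\Gamma(P)$ by Lemma~\ref{lem:completion}. The converse holds because $P\subseteq\Gamma(P)$.

(2) If a refinement $o'$ of $o$ has $\Mon_P(o')=\no$, then by~(1) the non-empty set $\BB(o')\subseteq\BB(o)$ is disjoint from $\Gamma(P)$, so $\BB(o)\not\subseteq\Gamma(P)$. Conversely, let $\alpha\in\BB(o)\setminus\Gamma(P)$. By Lemma~\ref{lem:completion}, $\alpha$ lies in some $\BB(o_1)$ disjoint from $P$. Directedness gives a common refinement $o'$ of $o$ and $o_1$, and then $\Mon_P(o')=\no$.

For $\Delta$, apply (1) and (2) to $\BB\setminus P$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:partial}]
By the table, $\GMon_P(o)=\no$ iff $\Mon_{\Gamma(P)}(o)=\no$, and $\GMon_P(o)=\yes$ iff $\Mon_{\Delta(P)}(o)=\yes$. So items (1) and (2) are the corresponding items of Lemma~\ref{lem:verdicts}, for $\Gamma$ and $\Delta$ together. For (3), if some refinement $o'$ has $\Mon_P(o')\neq\unk$, take it and use~(1). Otherwise, take $o'=o$ and use~(2). \qed
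\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[of Lemma~\ref{lem:residuals}]
Let $e\sim e'$ and $w\equiv w'$. We show, by induction on the subformula $\psi$ of $\phi$, that $ew$ and $e'w'$ agree on $\psi$. For constants this is trivial, for literals it follows from $e\sim e'$, and for Boolean connectives from the induction hypothesis. For a temporal operator, the right-hand side of its expansion law mentions only proper subformulas of $\psi$ at $ew$, covered by the induction hypothesis, and subformulas of $\phi$ at $w$, covered by $w\equiv w'$.

Hence $ew\equiv e'w'$. Since $P\in\FF$, we get $w\in e^{-1}P$ iff $w'\in e'^{-1}P$. The case $w=w'$ gives $e^{-1}P=e'^{-1}P$, and the case $e=e'$ gives $e^{-1}P\in\FF$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:solve}]
By induction on $n$, the case $n=0$ being empty. Let $r=\nu X_n.b_n$. The terms $b_i\{r/X_n\}$, for $i<n$, are contractive and have their free variables among $X_1,\dots,X_{n-1}$. Let $t_1,\dots,t_{n-1}$ be given by the induction hypothesis for these terms, and set
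\[
\theta=\{t_1/X_1,\dots,t_{n-1}/X_{n-1}\},\qquad t_n=r\theta=\nu X_n.(b_n\theta).
\]
Then $t_n$ is closed and contractive, and it unfolds to $b_n\theta\{t_n/X_n\}$. For $i<n$, the term $t_i$ unfolds to $b_i\{r/X_n\}\theta=b_i\theta\{t_n/X_n\}$. As the $t_j$ are closed, $\theta$ followed by $\{t_n/X_n\}$ is the required simultaneous substitution. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Fix $P\in\FF$ and $w\in\Ev^\omega$. Let $P_n=(w_{<n})^{-1}P$, so that $P_0=P$ and $P_{n+1}=w_n^{-1}P_n$. Each $P_n$ belongs to $\FF$ by Lemma~\ref{lem:residuals}. Let $J_n$ be the judgement $w_{\geq n}\models t_{P_n}$. By~\eqref{eq:completion}, we must show that $J_0$ holds iff every $P_n$ is non-empty.

Suppose that $J_n$ holds. Its derivation starts by unfolding $t_{P_n}$ as in~\eqref{eq:unfold}. No rule concludes $\bot$, so $P_n\neq\emptyset$ and $w_{\geq n}$ satisfies a disjunct $g_d\land\Next t_{d^{-1}P_n}$. The guard forces $d\sim w_n$, whence $d^{-1}P_n=P_{n+1}$ by Lemma~\ref{lem:residuals}. The other conjunct then gives $J_{n+1}$. By induction, $J_0$ implies that every $P_n$ is non-empty.

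Conversely, suppose that every $P_n$ is non-empty. Then $J_n$ follows from $J_{n+1}$ by a finite, non-empty sequence of rules: unfold $t_{P_n}$, select the disjunct with $d\sim w_n$, split the conjunction, derive the guard, and apply the rule for $\Next$. The remaining premise is $J_{n+1}$, again because $d^{-1}P_n=P_{n+1}$. Stacking these pieces for $n=0,1,2,\dots$ gives an infinite derivation of $J_0$. \qed
\end{proof}

\end{document}
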